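\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Memory of RNNs learning dynamical systems]
{How much memory recurrent networks need to learn a discrete dynamical system continuously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the size $K^L$ of the Nakayama--Yoneda dictionary can be reduced when a model of
accuracy $1/K$ in $L\ge2$ delays is learned from the time series by a continuous recurrent rule.
With $N$ real registers of unlimited precision, the optimal worst-case number of times that the
learned model fails is $\exp\Theta(K^L/N+\log K)$. Thus the memory can be divided by $\log K$ at
polynomial cost, and by nothing of larger order.
\end{abstract}

\maketitle

\section{Introduction}

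In this paper we determine the price of making the recurrent neural networks (RNNs) of
Nakayama--Yoneda \cite{NY} smaller, when the dynamics has to be learned through continuous updates.
Their construction collects the past of a time series in a dictionary of at most $K^L$ key-value
pairs and spends one neuron on each pair. The weights are real and the activation function is
free, so counting cannot show that this size is needed: one real number can hold the whole
dictionary. We show that the obstruction lies in writing the dictionary into such a number.

The closest earlier lower bounds are the continuous widths of DeVore--Howard--Micchelli \cite{DHM}
(for topological bounds on recurrent and attention states, see \cite{Q,HY}). They use the
Borsuk--Ulam theorem to produce one failure at a prescribed time, and leave open whether a small
memory recovers soon afterwards. Such obstructions can indeed be fragile: for adaptive
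measurements, Krieg--Novak--Ullrich \cite{KNU} beat them exponentially. Bounds for recall
\cite{JBKM} and exponential time--memory trade-offs \cite{R} are known when memory is counted in
bits, and mistake bounds for dynamical systems \cite{RST} when memory is unrestricted. We know of
no earlier exponential trade-off for real registers under continuity alone. Our main tool is the
convex partition theorem behind Gromov's waist inequality \cite{Gr,Kl}.

We begin with the class of time series, which is that of \cite{NY}. Fix $L\ge2$ and $\lambda>0$.
For $y:\mathbb Z\to[-1,1]$ we call $Y_t:=(y(t),\dots,y(t-L+1))$ the window at time $t$, and we use
capital letters in the same way for other series. Let $\mathcal Y$ be the set of those $y$ for
which $Y_0$ is a limit point of $Y_t$ as $t\to-\infty$, and
\[
Y_{t+1}=\Phi(Y_t)\quad(t\in\mathbb Z),\qquad \Phi(w)=(f(w),w_1,\dots,w_{L-1}),
\]
for some $\Phi:[-1,1]^L\to[-1,1]^L$ with Euclidean Lipschitz constant at most $e^\lambda$.

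Next we describe the training. A \emph{learner with $N$ registers} consists of an initial state
$r(0)\in\mathbb R^N$, continuous maps $F_t:\mathbb R^N\times[-1,1]^{L+1}\to\mathbb R^N$ and
arbitrary maps $G_t:\mathbb R^N\times[-1,1]^L\to\mathbb R$. Its state, and its \emph{model} at time
$s\ge0$, are
\[
r(t+1):=F_t(r(t),Y_t,y(t+1)),\qquad g_s:=G_s(r(s),\cdot\,).
\]
No bound is imposed on precision, Lipschitz constants or computing time. An RNN driven by $y$, with
any continuous activation function and any continuous online training rule, is a learner. Its
registers are the hidden state, the trained weights and the variables of the optimizer. Weights
that never change are not counted.

As in \cite{NY}, training and inference are separated, so a model is frozen before it is used. For
an integer $K$, we call $[s,t]$, with integers $0\le s\le t$, a \emph{failure} if
\[
|g_s(Y_t)-y(t+1)|>1/K .
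\]
Up to a constant factor, $1/K$ is the accuracy that \cite[Theorem 1]{NY} gives for the first step
of a forecast. The \emph{failure count} of a learner on $y$ is the supremum of the sizes of
families of pairwise disjoint failures. Put
\[
M(N,K):=\inf_{\text{learners with $N$ registers}}\ \sup_{y\in\mathcal Y}\ (\text{failure count}).
\]

For comparison, take the dictionary on a grid whose mesh is a small multiple of $1/K$. Every
failure contains the first visit to some cell, so its failure count is $O(K^L)$. It becomes a
learner with $O(K^L)$ registers and the same bound if the value $r$ of each cell is updated to
$r+\chi(Y_t)(y(t+1)-r)$, where $\chi$ is a continuous cutoff equal to $1$ on the cell and
supported near it. Our main result gives the whole trade-off.

\begin{theorem}\label{main}
There are $c,C,K_0>0$, depending only on $L\ge2$ and $\lambda>0$, such that
\begin{equation}\label{tradeoff}
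c\Big(\frac{K^L}{N}+\log K\Big)\le\log M(N,K)\le C\Big(\frac{K^L}{N}+\log K\Big)
\end{equation}
for all $K\ge K_0$ and $N\ge1$. The lower bound holds already for periodic time series.
\end{theorem}

So a failure count polynomial in $K$ is possible if and only if $N$ is at least of order
$K^L/\log K$, while $N\le K^{L-\delta}$ forces $\exp(cK^\delta)$ failures. The recurrent matrix in
\cite{NY} has rank at most $L-1$. With that matrix stored in factored form, a network of $n$
neurons has $O(Ln)$ weights. If they are trained by a continuous rule that keeps a bounded number
of variables per weight, a polynomial failure count requires $n\gtrsim K^L/\log K$, whatever the
continuous activation function is. In this sense the size $K^L$ is optimal up to a logarithm.

Continuity cannot be dropped, since a discontinuous rule can keep a quantized dictionary in one
register. More surprisingly, freezing cannot be dropped either. If only the failures with $s=t$ are
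counted, then $2L+5$ registers do as well as the dictionary (Proposition \ref{latch}).

\section{Proof of main theorem}

We start with the lower bound. The idea is to show the learner a table of $m\asymp K^L$ signs again
and again. Each time a minority of the entries is attenuated, in such a way that the learner ends
in a state which does not depend on the table.

We use the following theorem of Gromov \cite{Gr}, in the form proved by Klartag
\cite[Theorem 3.1 and Proposition 3.2]{Kl}. For $\theta$ in the unit sphere
$S^m\subset\mathbb R^{m+1}$, put
$H(\theta):=\{x\in\mathbb R^m:\theta_{m+1}+\sum_{i\le m}\theta_ix_i\ge0\}$.

\begin{quote}
Let $1\le k\le m-1$, let $\delta>0$, and let $B\subset\mathbb R^m$ be a closed ball centered at
$0$. There are $n\ge1$ and $k$-dimensional subspheres $S_1,\dots,S_n\subset S^m$ such that the
family $\mathcal K$ of the sets $H(\theta^1)\cap\dots\cap H(\theta^n)$, $\theta^j\in S_j$, has the
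following properties.

(G1) If the interior of $P\in\mathcal K$ meets $B$, then $P\cap B$ lies within distance $\delta$
of a $k$-dimensional affine subspace.

(G2) If $\mathcal I:\mathcal K\to\mathbb R^k$ is continuous as a function of
$(\theta^1,\dots,\theta^n)$, then $\mathbb R^m$ is partitioned, up to null sets, by $2^n$ members
of $\mathcal K$ on which $\mathcal I$ takes the same value.
\end{quote}

The key step is the next lemma: a single fiber of a continuous map meets nearly all orthants of the
cube, at points which share most coordinates with the corresponding vertex.

\begin{lem}\label{fiber}
Let $\psi:[-1,1]^m\to\mathbb R^N$ be continuous, and put $\eta:=\exp(-2^{-18}m/N)$. There are
$z\in\mathbb R^N$ and $U\subset\{\pm1\}^m$ with $\#U\ge(1-5m\eta)2^m$ such that for every $u\in U$
some $v\in\psi^{-1}(z)$ satisfies
\[
u_iv_i\ge0\ \text{ for all } i,\qquad v_i=u_i\ \text{ for at least $3m/4$ indices } i.
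\]
\end{lem}

\begin{proof}
We may assume $5m\eta<1$. Then $\eta<1/5$ and $m\ge N+2$. Let $X$ be a standard Gaussian vector
conditioned to lie in $[-1,1]^m$, and let $\mu$ be its law. The vector $u$ of the signs of $X$ is
uniform on $\{\pm1\}^m$.

Let $\chi:[0,1]\to[-1,1]$ be $-1$ on $[0,\eta]$, $0$ on $[2\eta,1-2\eta]$, $1$ on $[1-\eta,1]$,
and affine in between. Take $\mathcal K$ as above for $k=N+1$, $\delta=1/256$ and the ball of
radius $\sqrt m$. For $P\in\mathcal K$ with $\mu(P)>0$ define
\[
v_i(P):=\chi\big(\mathbb P(X_i>0\mid X\in P)\big),\qquad
\mathcal I(P):=\mu(P)\,\big(1,\psi(v(P))\big)\in\mathbb R^{N+1},
\]
and put $\mathcal I(P):=0$ if $\mu(P)=0$. By dominated convergence, $\mu(P\cap A)$ is continuous
in $(\theta^1,\dots,\theta^n)$ for every Borel set $A$. As $\psi$ is bounded, $\mathcal I$ is
continuous. By (G2) we get a partition whose pieces have the same positive measure and the same
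value $z:=\psi(v(P))$.

Fix a piece $P$ and condition on $X\in P$. Let $\bar x$ be the conditional mean. The Hessian of
$\theta\mapsto\log\mathbb E\,e^{\langle\theta,X-\bar x\rangle}$ is the covariance matrix of a
translated standard Gaussian conditioned on a convex body. By the Brascamp--Lieb inequality
\cite{BL}, such a covariance matrix is at most the identity. Hence
$\mathbb E\,e^{\langle\theta,X-\bar x\rangle}\le e^{|\theta|^2/2}$, and so
\begin{equation}\label{tail}
\mathbb P\big(\langle\theta,X-\bar x\rangle>a\mid X\in P\big)\le e^{-a^2/(2|\theta|^2)}
\qquad(a>0,\ \theta\in\mathbb R^m\setminus\{0\}).
\end{equation}
Let $\pi$ be the orthogonal projection onto the direction of the affine subspace in (G1). Then
$|(X-\bar x)-\pi(X-\bar x)|\le2\delta$, so that
\[
\big|X_i-\bar x_i-\langle\pi e_i,X-\bar x\rangle\big|\le1/128 .
\]
Call $i$ \emph{thin} for $P$ if $|\pi e_i|^2\le32N/m$. Since $\sum_i|\pi e_i|^2=N+1\le2N$, at most
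$m/16$ indices are not thin. Put $\tau:=3/128$. For thin $i$ and either sign, \eqref{tail} with
$a=1/64$ gives
\begin{equation}\label{thin}
\mathbb P\big(\pm(X_i-\bar x_i)>\tau\mid X\in P\big)\le\eta .
\end{equation}
In particular, $v_i(P)$ is the sign of $\bar x_i$ whenever $i$ is thin and $|\bar x_i|>\tau$.

Now let $P$ be the piece containing $X$, and let $v:=v(P)$. We discard three events.
\begin{itemize}
\item $u_iv_i<0$ for some $i$. By the choice of $\chi$, this has probability at most $2m\eta$.
\item $|X_i-\bar x_i|>\tau$ for some thin $i$. By \eqref{thin}, this has probability at most
$2m\eta$.
\item $|X_i|\le2\tau$ for more than $m/8$ indices. The $X_i$ are independent with density below
$2/3$, so $\mathbb P(|X_i|\le2\tau)\le1/16$. By Hoeffding's inequality, the event has probability
at most $e^{-m/128}\le\eta$.
\end{itemize}
Outside these events, every thin $i$ with $|X_i|>2\tau$ has $v_i=u_i$, and there are at least
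$m-m/16-m/8\ge3m/4$ such indices. Since $\psi(v)=z$, the lemma follows.
\end{proof}

The learner sees a single orbit, so we cannot simply feed it the vectors $v$. We have to build a
Lipschitz system whose own orbit presents them, and what is seen during one presentation must not
depend on the later ones.

\begin{prop}\label{series}
There are $\kappa>0$ and $\beta\in\mathbb R$, depending only on $L$ and $\lambda$, with the
following property. Let $k_0,J\ge1$ be integers, $m:=k_0^L$ and $d:=1/(4k_0)$. Then there are an
integer $T$, times
\[
(j-1)T\le t_{j,1}<\dots<t_{j,m}<jT\qquad(1\le j\le J),
\]
and, for each $v=(v^1,\dots,v^J)\in([-1,1]^m)^J$, a periodic series $y:\mathbb Z\to[-1,1]$, such
that the following hold.
\begin{enumerate}
\item[(a)] The windows $Y_{jT}$ do not depend on $v$. For $(j-1)T<t\le jT$, the value $y(t)$ is a
continuous function of $v^j$ alone.
\item[(b)] We have $y(t_{j,i}+1)=\beta+\kappa d\,v^j_i$. The window $Y_{t_{j,i}}$ depends on $v$
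only through $|v^j_i|$. The values $y(t)$ with $(j-1)T<t\le t_{j,i}$ depend on $v$ only through
$v^j_1,\dots,v^j_{i-1}$ and $|v^j_i|$.
\item[(c)] If some $u\in\{\pm1\}^m$ satisfies $u_iv^j_i\ge0$ for all $i$ and $j$, then
$y\in\mathcal Y$.
\end{enumerate}
\end{prop}

\begin{proof}
We first construct a series $x$ with a large Lipschitz constant, and then slow it down.

Divide $[2,3]^L$ into $m$ cubes of side $4d$, with centers $o_1,\dots,o_m$. Put $R:=Jm$, and let
$D$ be the least integer with $3\cdot2^{-D}\le d/R$. For $k=(j-1)m+i$ define
\[
q_k:=o_i+\frac{kd}{R}\,e_1+(2-|v^j_i|)\,d\,e_L\in[2,3]^L ,
\]
and let $c_k$ be the first coordinate of $q_k$. It serves as a counter: since $L\ge2$ it does not
depend on $v$, and $|c_k-c_{k'}|\ge d/R$ for $k\ne k'$. Round $k$ is the word
\[
2^{-D}q_k,\quad 2^{-D+1}q_k,\quad\dots,\quad q_k,\quad -2+d\,v^j_i,\quad
\underbrace{c_k+2,\ \dots,\ c_k+2}_{L},
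\]
where each vector is written from its last coordinate to its first, so that it occurs as a window.
Let $x(1),x(2),\dots$ run through the rounds $1,\dots,R$, and extend $x$ periodically to
$\mathbb Z$.

Suppose that $u$ is as in (c). We claim that
\begin{equation}\label{sixteen}
|x(n+1)-x(n'+1)|\le16\,|X_n-X_{n'}|\qquad(n,n'\in\mathbb Z).
\end{equation}
The function
\[
f_u(w):=\sum_{i=1}^m u_i\min\{d,\,(2d-|w-o_i|_\infty)_+\}
\]
is $2$-Lipschitz, as at most one term is nonzero at each point. Moreover
$f_u(q_k)=u_i|v^j_i|d=d\,v^j_i$. Every value of $x$ lies in one of the intervals
\[
I_-=[-3,-1],\qquad I_0=[0,3/2],\qquad I_1=[2,3],\qquad I_2=[4,5].
\]
The \emph{type} of a window is the list of the intervals containing its entries. Windows of
different types are at distance at least $1/2$, and then \eqref{sixteen} is clear. The type of a
window $w$ of $x$ puts it in exactly one of five cases:
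\begin{itemize}
\item $w_L\in I_0$, and the next value is $2w_L$;
\item $w\in I_1^L$, and the next value is $-2+f_u(w)$;
\item $w_1\in I_-$, and the next value is $w_2+2$;
\item $w_1\in I_2$, $w_L\notin I_2$, and the next value is $w_1$;
\item $w_L=c_k+2\in I_2$, and the next value is the $\ell$-th coordinate of $2^{-D}q_{k+1}$, where
$\ell$ is the number of entries of $w$ in $I_2$ and $q_{R+1}:=q_1$.
\end{itemize}
The first four rules are $2$-Lipschitz. In the last case, two windows of the same type either have
the same $k$ and the same next value, or are at distance at least $d/R\ge3\cdot2^{-D}$, which
bounds the difference of the next values. This proves \eqref{sixteen}.

To slow $x$ down, we attach it to a periodic carrier. Put $\alpha:=e^{\lambda/2}$. For an integer
$\nu\ge1$ let
\[
S:=2L\nu+1,\qquad\omega:=2\pi\nu/S,\qquad b(t):=\tfrac12\cos\omega t .
\]
If $t\not\equiv t'\pmod S$, then $\zeta:=e^{\mathrm i\omega t}-e^{\mathrm i\omega t'}\ne0$ and
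\[
8\,|B_t-B_{t'}|^2=L|\zeta|^2+
\operatorname{Re}\Big(\zeta^2\sum_{\ell=0}^{L-1}e^{-2\mathrm i\omega\ell}\Big).
\]
As $\nu\to\infty$ we have $\omega\to\pi/L$, so the sum tends to $0$. Also $|\zeta|$ is unchanged
when $t$ and $t'$ both increase by $1$. We can therefore fix $\nu=\nu(L,\lambda)$ such that
\begin{equation}\label{carrier}
1+256\,\alpha^{-4\nu}\le\alpha^2,\qquad
0<|B_{t+1}-B_{t'+1}|\le\alpha|B_t-B_{t'}|\quad(t\not\equiv t').
\end{equation}
For $n\in\mathbb Z$ define
\begin{align*}
\xi(nS+1+aL)&:=\alpha^{a-2\nu}x(n+1) &&(0\le a\le2\nu),\\
\xi(nS+1+aL+\ell)&:=x(n-L+1+\ell) &&(0\le a<2\nu,\ 1\le\ell<L).
\end{align*}
Then $|\xi|\le5$, and the windows of $\xi$ satisfy $\Xi_{nS}=X_n$. If $t\not\equiv0\pmod S$, then
$\xi(t+1)$ is $\xi(t+1-L)$ times a factor $1$ or $\alpha$ which depends only on $t$ modulo $S$. If
$t=nS$, then $\xi(t+1)=\alpha^{-2\nu}x(n+1)$. Using \eqref{sixteen} and \eqref{carrier} in the
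second case, we get, under the hypothesis of (c),
\begin{equation}\label{samephase}
|\Xi_{t+1}-\Xi_{t'+1}|\le\alpha|\Xi_t-\Xi_{t'}|\qquad(t\equiv t').
\end{equation}

Let $\gamma>0$ be the minimum of $|B_t-B_{t'}|$ over $t\not\equiv t'$. Fix $0<\rho\le1/10$ with
$10\rho\sqrt L\,(1+\alpha^2)\le(\alpha^2-\alpha)\gamma$, and set
\[
y:=b+\rho\xi,\qquad\kappa:=\rho\alpha^{-2\nu},\qquad\beta:=b(1)-2\kappa,\qquad
T:=mS\big(L(D+2)+1\big).
\]
Let $t_{j,i}:=nS$, where $n$ is the time in round $k=(j-1)m+i$ at which $X_n=q_k$. Then (a) and
(b) can be read off from the definition of the rounds.

For (c), we check that
\begin{equation}\label{lip}
|Y_{t+1}-Y_{t'+1}|\le e^\lambda|Y_t-Y_{t'}|\qquad(t,t'\in\mathbb Z).
\end{equation}
For $t\equiv t'$ this follows from \eqref{samephase}. Otherwise the left side is at most
\[
\alpha|B_t-B_{t'}|+10\rho\sqrt L\le\alpha^2\big(|B_t-B_{t'}|-10\rho\sqrt L\big)
\le e^\lambda|Y_t-Y_{t'}| .
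\]
Inequality \eqref{lip} says that $Y_t\mapsto y(t+1)$ is well defined and $1$-Lipschitz for the norm
$\|w\|:=(e^{2\lambda}|w|^2-\sum_{\ell<L}w_\ell^2)^{1/2}$. Let $f(w)$ be the McShane extension
$\min_t\,(y(t+1)+\|w-Y_t\|)$, truncated to $[-1,1]$. It is $1$-Lipschitz for the same norm, so the
corresponding $\Phi$ is $e^\lambda$-Lipschitz and generates $y$. As $y$ is periodic,
$y\in\mathcal Y$.
\end{proof}

We can now prove the lower bound in \eqref{tradeoff}. Fix a learner, let $K\ge5/\kappa$, and take
$k_0:=\lfloor\kappa K/5\rfloor$. Then $m\ge(\kappa K/10)^L$ and $\kappa d>1/K$. Hence
\begin{equation}\label{gap}
\text{every real number is at distance more than $1/K$ from one of $\beta\pm\kappa d$.}
\end{equation}
Let $M$ be the supremum of the failure counts of this learner over the periodic $y\in\mathcal Y$.

First apply Proposition \ref{series} with $J=1$ and $v^1\in\{\pm1\}^m$. By (a) and (b), the state
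and the window at time $t_{1,i}$ depend only on $v^1_1,\dots,v^1_{i-1}$. By \eqref{gap} we can
choose the signs one after another so that every $[t_{1,i},t_{1,i}]$ is a failure. By (c) the
series belongs to $\mathcal Y$, so $M\ge m$.

Next let $\eta$ be as in Lemma \ref{fiber}, and put $J:=\lfloor1/(12m\eta)\rfloor$. We show that
$M\ge J$. We may assume $J\ge1$, and we apply Proposition \ref{series} with this $J$. Starting from
$z_0:=r(0)$, we define states $z_1,\dots,z_J$ inductively. Given $z_{j-1}$, let $\psi_j(v^j)$ be
the state reached at time $jT$ from the state $z_{j-1}$ at time $(j-1)T$. By (a), $\psi_j$ is a
well-defined continuous map $[-1,1]^m\to\mathbb R^N$. Let $z_j$ and $U_j$ be the point and the set
which Lemma \ref{fiber} gives for $\psi_j$.

Let $w^{j,i}$ be the window at time $t_{j,i}$ when $|v^j_i|=1$. By \eqref{gap} there are signs
$\sigma^j_i$ with
\begin{equation}\label{wrong}
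\big|G_{(j-1)T}(z_{j-1},w^{j,i})-\beta-\kappa d\,\sigma^j_i\big|>1/K .
\end{equation}
Let $U_j'$ be the set of $u\in\{\pm1\}^m$ which agree with $\sigma^j$ in at least $3m/8$ places.
By Hoeffding's inequality its complement has proportion at most $e^{-m/32}\le\eta$. All these
objects were defined without reference to a particular $u$, and $\bigcap_j(U_j\cap U_j')$ has
proportion at least $1-6m\eta J\ge1/2$.

Take $u$ in this intersection. For each $j$ choose $v^j\in\psi_j^{-1}(z_j)$ as in Lemma
\ref{fiber}. By (c) the resulting series lies in $\mathcal Y$, and by induction $r(jT)=z_j$ for all
$j\le J$. For each $j$, at least $3m/4+3m/8-m=m/8$ indices satisfy $v^j_i=u_i=\sigma^j_i$. For any
such index, $[(j-1)T,t_{j,i}]$ is a failure by (b) and \eqref{wrong}. Failures belonging to
different $j$ are disjoint, so $M\ge J$.

Since $M\ge1$, we have $2M\ge J+1>1/(12m\eta)$. Together with $M\ge m$, this gives
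\[
M^3\ge\frac{m}{24}\exp\Big(\frac{m}{2^{18}N}\Big),
\]
which implies the lower bound in \eqref{tradeoff} for large $K$.

\begin{remark}
The example shows more than the count. In each of the $J$ epochs the learner sees three quarters of
the table $u$ exactly. Yet for at least half of all tables it ends the $j$-th epoch in the same
state $z_j$, and the model it carries into each epoch errs in at least $m/8$ of the $m$ cells. The
length of an epoch is only $T=O(K^{2L})$.
\end{remark}

We turn to the upper bound. The learner is a continuous version of identification by enumeration
\cite{Go}, run separately on different parts of the phase space. Registers may be left unused, so
we may assume $N\le K^L$. Put $n:=\lfloor N^{1/L}\rfloor\le K$, and divide $[-1,1]^L$ into $n^L$
closed cubes $Q$ of side $2/n$. Let $Q'$ be the set of points of $[-1,1]^L$ within sup-distance
$1/n$ of $Q$, and let $\chi_Q(w):=(1-n\operatorname{dist}_\infty(w,Q))_+$.

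Every $f$ in the definition of $\mathcal Y$ is $\Lambda$-Lipschitz for the sup norm, where
$\Lambda:=e^\lambda\sqrt L$. The $\Lambda$-Lipschitz functions $Q'\to[-1,1]$ contain a
$1/(2K)$-net, for the uniform norm, with at most
\[
A:=C_1K\exp\big(C_1(K/n)^L\big)
\]
elements, where $C_1=C_1(L,\lambda)$. This is the estimate of Kolmogorov--Tikhomirov \cite{KT}:
round the values on a grid of mesh at most $1/(8\Lambda K)$ to multiples of $1/(8K)$, and note that
there are $O(K)$ choices at one grid point and $O(1)$ choices at each further point, given a
neighbor. Join the elements of the net by a polygonal path, and parametrize it by length. We obtain
functions $\varphi_{Q,p}$ on $Q'$, which we continue constantly in $p$ beyond the ends of the path.
They satisfy $\|\varphi_{Q,p}-\varphi_{Q,p'}\|_\infty\le|p-p'|$, and every element of the net
occurs for some $p\in[0,2A]$.

The learner has one register $r_Q$ for each cube, with $r_Q(0):=0$ and
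\[
r_Q(t+1):=r_Q(t)+\chi_Q(Y_t)\Big(\big|\varphi_{Q,r_Q(t)}(Y_t)-y(t+1)\big|-\frac1{2K}\Big)_+ ,
\]
where the increment is $0$ if $Y_t\notin Q'$. This rule is continuous. The model is
$g_s(w):=\varphi_{Q,r_Q(s)}(w)$, where $Q$ is the first cube containing $w$ in some fixed order.

Let $y\in\mathcal Y$, and choose $p_Q\in[0,2A]$ with $|\varphi_{Q,p_Q}-f|\le1/(2K)$ on $Q'$. The
increment of $r_Q$ lies between $0$ and $|p_Q-r_Q(t)|$. Hence $r_Q$ is nondecreasing and never
exceeds $p_Q$. If $[s,t]$ is a failure and $Q$ is the cube assigned to $Y_t$, then
\begin{align*}
r_Q(t+1)-r_Q(s)
&\ge r_Q(t)-r_Q(s)+\big|\varphi_{Q,r_Q(t)}(Y_t)-y(t+1)\big|-\frac1{2K}\\
&\ge\big|\varphi_{Q,r_Q(s)}(Y_t)-y(t+1)\big|-\frac1{2K}>\frac1{2K}.
\end{align*}
The sum of the registers is at most $2AN$, so the failure count is at most $4ANK$. Since
$n^L\ge2^{-L}N$ and $N\le K^L$, this is the upper bound in \eqref{tradeoff}, and Theorem
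\ref{main} is proved. \qed

\begin{remark}
Theorem \ref{main} is a worst-case statement: the series depends on the learner, including any
random choices made in setting it up. The upper bound concerns one-step errors of general learners,
and we do not claim that an RNN with a prescribed activation function attains it. The case $L=1$,
where a window has no room for the counter $c_k$, is not covered.
\end{remark}

Finally we show that the separation of training and inference is essential. A continuous device
which has to make a discrete decision can be kept undecided for arbitrarily long \cite{La}. The
learner below stays undecided only if the next value of the series is the one it predicts.

\begin{prop}\label{latch}
For $K\ge2$ there is a learner with $2L+5$ registers such that, for every $y\in\mathcal Y$, at most
$C_2K^L$ times $t$ satisfy $|g_t(Y_t)-y(t+1)|>1/K$. Here $C_2=C_2(L,\lambda)$.
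\end{prop}

\begin{proof}
Let $Z:=[-1,1]^{L+1}$ be the space of observations $(w,a)=(Y_t,y(t+1))$. Let $\Gamma\subset Z$ be
the grid of mesh $\Delta:=2/\lceil2(1+3\Lambda)K\rceil$ containing the corners. We regard its
points as key-value pairs. A \emph{table} $E$ is a sequence in $\Gamma$ of length at most
$n_0:=(2/\Delta+1)^L$. Let $\chi_E:[-1,1]^L\to[0,1]$ be continuous, equal to $0$ within
sup-distance $\Delta$ of the keys of $E$, and equal to $1$ at sup-distance at least $2\Delta$ from
them. For the empty table put $\chi_E:=1$.

For each $E$ take a copy $Z_E$ of the cone $([0,1]\times Z)/(\{0\}\times Z)$. Whenever $E\gamma$
is a table, glue the apex of $Z_{E\gamma}$ to the point $(1,\gamma)$ of $Z_E$. The result is a
finite polyhedron of dimension $L+2$, so it embeds in $\mathbb R^{2L+5}$. By the Tietze extension
theorem it suffices to define a continuous update on this polyhedron. The initial state is the apex
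for the empty table.

Let $\phi(s,a)$ be $K(4s-2-a)$ truncated to $[-1,1]$. It equals $-1$ for $s\le1/8$ and $1$ for
$s\ge7/8$, and
\begin{equation}\label{decide}
|4s-2-a|>1/K\quad\Longrightarrow\quad\phi(s,a)=\pm1 .
\end{equation}
Let $R_a:Z\to Z$ replace each coordinate $p+\Delta s'$, where $p$ is a grid value and
$0\le s'\le1$, by $p+\Delta(1+\phi(s',a))/2$. It is jointly continuous, fixes coordinates that are
grid values, and preserves every closed cell. On the observation $(w,a)$, the state
$(s,\zeta)\in Z_E$ moves within $Z_E$ to
\[
\begin{cases}
\big(\phi(s,a),\,R_a\zeta\big)&\text{if }\phi(s,a)\ge0,\\
\big(-\phi(s,a)\chi_E(w),\,(w,a)\big)&\text{if }\phi(s,a)\le0.
\end{cases}
\]
This is continuous on the cone. Near a glued point $(1,\gamma)$ we modify it on the set where
$b:=\min\{8s-7,\,1-8|\zeta-\gamma|_\infty/\Delta\}\ge0$. There the rule gives the apex of
$Z_{E\gamma}$, and we move instead to $(b\chi_{E\gamma}(w),(w,a))\in Z_{E\gamma}$. The modification
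changes nothing where $b=0$, and at the glued point it agrees with the rule of $Z_{E\gamma}$. So
the update is continuous. From now on a glued point is counted as belonging to the longer table.

By induction, if the current state is $(s,\zeta)\in Z_E$ with $s>0$, then $\zeta$ shares a closed
cell with a past observation $(w',a')$ such that $\chi_E(w')>0$. Likewise, every entry appended to
$E$ is a vertex of a cell containing such an observation. Hence every entry is within $\Delta$ of an
observation, and the keys are distinct. In particular, if the length $n_0$ is reached, then
$\chi_E\equiv0$.

At the window $w$ the learner predicts as follows.
\begin{itemize}
\item If $\chi_E(w)<1$, it predicts the value of a nearest key. The error is at most
$(1+3\Lambda)\Delta\le1/K$.
\item If $\chi_E(w)=1$ and $s<1$, it predicts $4s-2$. By \eqref{decide}, after an error larger
than $1/K$ either $s=1$ or the table has grown.
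\item If $\chi_E(w)=1$ and $s=1$, then $\zeta\notin\Gamma$. It predicts $4s'-2$, where
$p+\Delta s'$ is the first coordinate of $\zeta$ off the grid. By \eqref{decide}, after an error
larger than $1/K$ either this coordinate is on the grid or the table has grown.
\end{itemize}
Once $s=1$, it stays $1$ and coordinates on the grid stay there until the table grows. The table
has grown at the latest when all $L+1$ coordinates are on the grid, and it never shrinks. So there
are at most $(L+2)n_0$ errors larger than $1/K$.
\end{proof}

\end{document}
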